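# The Price of Unbiased Step-sizes in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step-size for stochastic gradient descent is *unbiased* if it is chosen before the current sample is seen, as in the AdaSGD method of Aujol, Bigot and Castera. We determine what the best such step-size can do on Poisson regression with Gaussian features, a strongly convex and locally smooth problem. On every instance in dimension at least two, no unbiased rule reaches the mean-square rate $\exp(-(\log\log k)^2)$, even if it knows the solution. The exponent $2$ is optimal. When the solution has norm $R$ and the method starts at zero, we find two sharp thresholds for the number of samples: $e^{R^2/8}$ for success with non-vanishing probability, and $e^{R^2/2}$ for success with high probability. A step-size that looks at the current sample has relative mean-square error $O(d/k)$, uniformly in $R\ge1$.

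## 1 Introduction

Let $d\ge2$ and $x^\star\in\mathbb R^d$. Our subject is the Poisson regression problem

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E\big[e^{\langle w,x\rangle}-y\langle w,x\rangle\big],\qquad w\sim\mathcal N(0,I_d),\quad y\mid w\sim \mathrm{Poisson}\big(e^{\langle w,x^\star\rangle}\big).\tag{1}$$

Each sample loss is convex, bounded below and locally smooth. Its gradient

$$g(x)=(e^{\langle w,x\rangle}-y)\,w$$

has finite moments of all orders. The objective $f(x)=e^{\|x\|^2/2}-e^{\|x^\star\|^2/2}\langle x^\star,x\rangle$ is $1$-strongly convex, with minimizer $x^\star$.

### 1.1 Main contributions

The adaptive gradient method of Malitsky and Mishchenko (2020) needs only convexity and local smoothness. Aujol, Bigot and Castera (2025) designed AdaSGD to bring its benefits to stochastic gradient descent (SGD). Their rate requires strongly convex samples, together with either a uniform smoothness constant or a finite sum with bounded iterates. Poisson regression with Gaussian features is their test case without global smoothness. (Their experiment uses a finite data set, and their appendix prints the loss with an outer logarithm. We use fresh samples and the standard negative log-likelihood.)

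We show that no change to their step-size formula can give a polynomial rate on (1), as long as their first assumption, unbiasedness, is kept. We identify the optimal rate under this assumption (Theorem 3.1) and the exact exponents of the sample complexity (Theorem 3.2). Both obstructions disappear when the assumption is dropped (Theorem 3.3).

### 1.2 Unbiased Step-sizes

Fix $x_0$ and a batch size $B\ge1$. The mini-batch $\xi_k$ consists of $B$ independent samples, independent of the past $\mathcal F_{k-1}$, and $\nabla f_{\xi_k}$ is the average of their gradients. SGD is the recursion

$$x_{k+1}=x_k-\lambda_k\nabla f_{\xi_k}(x_k).\tag{2}$$

We write $D_k=\|x_k-x^\star\|$ and $\Delta_k=x_{k+1}-x_k$.

**Assumption 1.** Conditionally on $\mathcal F_{k-1}$, the variables $\lambda_k\ge0$ and $\xi_k$ are independent.

This is Assumption 1 of Aujol et al., except that we also allow zero steps. We call any such sequence an *unbiased rule*. After enlarging the filtration, we may assume that $\lambda_k$ is $\mathcal F_{k-1}$-measurable. Conditioning on $\mathcal F_{k-1}$ is denoted by $\mathbb E_{k-1}$ and $\mathbb P_{k-1}$.

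The class contains all three variants of AdaSGD, the unbiased stochastic variant of Malitsky and Mishchenko, the scalar delayed AdaGrad of Li and Orabona (2019), and every deterministic schedule. An unbiased rule may know $x^\star$, be randomized, take arbitrarily large steps, and consult any number of auxiliary samples free of charge.

### 1.3 What Tuning Cannot Achieve

Under the hypotheses recalled above, Theorem 3.4 of Aujol et al. gives, for a decay parameter $\delta\in(0,1/2)$,

$$\mathbb E D_k^2=O(k^{-1/2-\delta}).$$

On (1), from any $x_0\ne x^\star$, we prove that every unbiased rule satisfies

$$\mathbb E\min\{1,D_k^2\}\ \ge\ \exp\big(-o((\log\log k)^2)\big).$$

The error is truncated, so the bound does not come from rare huge values dominating an expectation. It holds because an iterate thrown to distance $r$ typically needs $e^{cr^2}$ samples to return, *whatever step-sizes are used afterwards*. Small steps make no progress in less time. Larger steps tend to throw the iterate further away.

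### 1.4 Related work

**SGD without global smoothness.** The instability of SGD with standard schedules on Poisson regression motivates implicit and proximal updates (Toulis and Airoldi, 2017; Asi and Duchi, 2019). Patel, Zhang and Tian (2022) use Poisson regression as an example outside the usual smoothness and noise assumptions. Kovalev (2026) gives lower bounds for constant-step SGD and AdaGrad-Norm with unbounded gradients. It is thus known that updates depending nonlinearly on the current sample can stabilize SGD. Our Theorem 3.3 is a version of this principle with constants independent of $x^\star$, included as a benchmark.

**Lower bounds for classes of step-sizes.** Fatkhullin, Hübler and Lan (2025) and Jin, Liang and Zou (2026) show that deterministic schedules must depend polynomially on the inverse failure probability. Ou and Wang (2026) exclude uniform last-iterate rates for AdaGrad, using a time-dependent oracle built for each proposed rate.

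Closest in scope are the lower bounds of Ou, Paudice and Wang (2026) on almost sure last-iterate rates with predictable step-sizes. They use the fact that such a step cannot shrink in response to a large gradient. That fact also produces the first large jump in our argument. Our main step is to prove that no rule can quickly undo the jump. We know of no earlier result that excludes every polynomial rate, for every unbiased rule, on a fixed strongly convex statistical model with i.i.d. data.

**Ideas from probability.** The local power-law tail of a log-normal variable and the scale $e^{R^2/2}$ are familiar from sums of random exponentials (Ben Arous, Bogachev and Molchanov, 2005) and importance sampling (Chatterjee and Diaconis, 2018). The critical tail index $1/2$ comes from oscillating random walks (Kemperman, 1974; Rogozin and Foss, 1978). Menshikov, Petritis and Wade (2018) analyze such walks with power Lyapunov functions.

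### 1.5 Organisation of the paper

Section 2 constructs a Lyapunov function that works for all unbiased rules at once. Section 3 gives the lower bounds and the matching upper bounds. The longer proofs are in the appendix.

## 2 Design of the Lyapunov Function

We write $\varphi$ and $\bar\Phi$ for the standard Gaussian density and upper tail. For a point $x$ and a sample $(w,y)$, set

$$a=e^{\langle w,x\rangle},\qquad b=e^{\langle w,x^\star\rangle},\qquad m=m(x)=\max\{\|x\|,\|x^\star\|\},\qquad Q(\tau)=\sqrt{\tau^2+d}\;e^{m\tau}.$$

### 2.1 Previous Results

Consider a walk on the line that always jumps towards the origin, with jump sizes of tail index $\theta$. For $\theta<1/2$, overshooting makes the walk transient. The only fact we need from this theory is the following identity.

**Lemma 2.1.** *For $0<\theta<1$,* $\displaystyle\int_0^\infty\big(|1-v|^{2\theta-1}-1\big)v^{-1-\theta}\,dv=0.$

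*Proof.* Substituting $v\mapsto1/v$ on $(1,\infty)$ gives, for $0<h<1$,

$$\int_h^\infty|1-v|^{2\theta-1}v^{-1-\theta}dv=\int_h^1(1-v)^{2\theta-1}(1+v)v^{-1-\theta}dv=\frac{(1-h)^{2\theta}h^{-\theta}}{\theta}.$$

Subtract $\int_h^\infty v^{-1-\theta}dv=h^{-\theta}/\theta$ and let $h\to0$. ∎

### 2.2 Tails of the stochastic gradient

Informally, gradients of size $Q(\tau)$ occur once in $e^{\tau^2/2}$ samples, and their tail index at that level is $\tau/m$. The next lemma makes the required estimates precise.

**Lemma 2.2.** *Let $x\in\mathbb R^d$, $\tau\ge1$ and $K\ge1$.*

*(i) If $\|x-x^\star\|\ge1$ and $m\ge\max\{6,\log(3K)\}$, then*
$$\mathbb P\big(\|g(x)\|\ge KQ(\tau)\big)\ge\tfrac1{200}(3K)^{-4\tau/m}\,\bar\Phi(\tau).$$

*(ii) If $\tau<m$, then*
$$\mathbb E\min\{1,\|g(x)\|/Q(\tau)\}\le\frac{8}{1-\tau/m}\,\bar\Phi(\tau).$$

*(iii) For independent copies $g_1,\dots,g_B$ of $g(x)$ and any $s>0$,*
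$$\mathbb P(\|g_1+\dots+g_B\|\ge s)\ge\tfrac1{16}\min\{1,B\,\mathbb P(\|g(x)\|\ge4s)\}.$$

### 2.3 Growth of the Lyapunov sequence in expectation

With fewer than $e^{m^2/8}$ samples, only tail indices below $1/2$ are visible. Lemma 2.1 then suggests using a *negative* power of the distance as a Lyapunov function. The following inequality is our main tool. It holds for every step-size simultaneously.

**Proposition 2.3.** *For each $\alpha\in(0,1/2)$ there are $\beta>0$ and $m_0$, depending only on $\alpha$, with the following property. If $\|x-x^\star\|\ge1$ and $m=m(x)\ge m_0$, then for all $z\ne0$ and all $\lambda\ge0$,*

$$\mathbb E\|z-\lambda g(x)\|^{-\beta}\le\big(1+e^{-\alpha^2m^2/2}\big)\|z\|^{-\beta}.$$

**Corollary 2.4.** *With these $\alpha,\beta,m_0$, let $r\ge1$ and suppose that $M=\max\{\|x^\star\|,r/2\}\ge m_0$. Under Assumption 1, for all $j,n\ge0$, on the event $\{D_j>r\}$,*

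$$\mathbb P_{j-1}\Big(\min_{j\le k\le j+n}D_k\le r\Big)\le\Big(\frac r{D_j}\Big)^{\beta}\exp\big(nB\,e^{-\alpha^2M^2/2}\big).$$

*Proof.* If $D_k>r$, then $m(x_k)\ge M$. Given $\mathcal F_{k-1}$, the update adds $B$ independent copies of $-(\lambda_k/B)g(x_k)$ to $x_k-x^\star$. Applying Proposition 2.3 to these terms one at a time gives

$$\mathbb E_{k-1}D_{k+1}^{-\beta}\le\exp\big(Be^{-\alpha^2M^2/2}\big)D_k^{-\beta}.$$

Stop at the first $k\ge j$ with $D_k\le r$ and apply Markov's inequality. ∎

## 3 Convergence Analysis

### 3.1 The optimal rate in expectation

The first result concerns any fixed instance of (1), including $x^\star=0$.

**Theorem 3.1.** *Fix $d\ge2$, $B\ge1$, $x^\star$, $x_0\ne x^\star$ and $\varepsilon\in(0,1)$.*

*(i) Every unbiased rule satisfies, for all sufficiently large $k$,*
$$\mathbb E\min\{1,D_k^2\}\ge\exp\big(-\varepsilon(\log\log k)^2\big).$$

*(ii) Let $\delta\in(0,1/2)$ and $p>2/\varepsilon$. The unbiased rule $\lambda_k=(k+1)^{-1/2-\delta}e^{-\|x_k\|^p}$ satisfies, for all sufficiently large $k$,*
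$$\mathbb E D_k^2\le\exp\big(-(\log\log k)^{2-\varepsilon}\big).$$

In particular, no variant of AdaSGD has a polynomial rate on (1), for any choice of its parameters.

### 3.2 Two thresholds for the number of samples

We now let the rule depend on its sample budget as well. Take $x_0=0$ and $\|x^\star\|=R$. For $s>0$ and $\varepsilon\in(0,1/2]$, define

$$P_R(s,\varepsilon)=\sup\ \mathbb P\big(D_k\le\varepsilon R\text{ for some }k\text{ with }kB\le e^{sR^2}\big).$$

The supremum is over all unbiased rules and all batch sizes $B$.

**Theorem 3.2.** *Fix $d\ge2$ and let $R\to\infty$.*

*(i) If $s<1/8$, there is $\beta=\beta(s)>0$ such that $\limsup P_R(s,\varepsilon)\le\varepsilon^\beta$ for every $\varepsilon$.*

*(ii) If $1/8<s<1/2$, there is $c=c(s)>0$ such that, for every $\varepsilon$,*
$$c\le\liminf P_R(s,\varepsilon)\le\limsup P_R(s,\varepsilon)\le1-c.$$

*(iii) If $s>1/2$, then $P_R(s,\varepsilon)\to1$ for every $\varepsilon$.*

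*The upper bounds on $P_R$ are uniform in $d$. The lower bounds are achieved with $B=1$ and a constant step-size.*

Adaptivity within Assumption 1 therefore improves neither threshold over a tuned constant step. Since $\mathbb Ey=e^{R^2/2}$, the two thresholds are the fourth root of the mean count and the mean count itself. The obstruction is purely stochastic: by (6) below, gradient descent on $f$ reaches the same target in $O(R^2\log(1/\varepsilon))$ iterations.

*Remark.* Suppose that the samples are drawn with replacement from a data set of $N$ independent points, and that the rule accesses only the points drawn so far, as AdaSGD does. The first $n$ draws can be coupled with fresh samples outside an event of probability $n^2/N$. The upper bounds on the probability of approaching $x^\star$ then hold with this additive error.

### 3.3 A biased step-size

Let $\ell=\log\frac{1+a}{1+y}$, with positive and negative parts $\ell_\pm$. Write $\mathsf E_u$ for expectation over $y\sim\mathrm{Poisson}(u)$, and define

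$$\kappa(a)=\frac{\mathsf E_a\ell_+}{\mathsf E_a\ell_-},\qquad h(a,y)=\ell_+-\kappa(a)\ell_-.$$

The function $h$ has the sign of $a-y$. For $B=1$, current sample $(w_k,y_k)$ and $a_k=e^{\langle w_k,x_k\rangle}$, consider the positive step-size

$$\lambda_k=\frac{12}{k+k_0}\cdot\frac{h(a_k,y_k)}{a_k-y_k}.\tag{3}$$

Its value is immaterial when $a_k=y_k$. It uses no information about $x^\star$.

**Theorem 3.3.** *There is a universal constant $C$ such that, with $k_0=Cd$ and for all $x_0,x^\star$, the iterates (2) with step-size (3) satisfy*

$$\mathbb E D_k^2\le\frac{k_0}{k+k_0}\max\{2,D_0^2\}.$$

In the setting of Theorem 3.2, this rule succeeds with probability $0.99$ after $O(d/\varepsilon^2)$ samples, uniformly in $R\ge1$.

## 4 Conclusion

Unbiasedness lets the step-size be taken out of conditional expectations, which is the starting point of the analysis of AdaSGD. On a standard locally smooth model, the same property excludes every polynomial rate and forces an exponential number of samples. Extending the rate of AdaSGD to such models therefore requires giving up Assumption 1 or changing the recursion (2).

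Our lower bounds concern the iterates of (2) on the unpenalized problem (1). They do not cover projections, restarts, momentum or averaged outputs.

## Appendix A. Proofs for the Lyapunov Function

We use the bounds $\bar\Phi(t)\le\varphi(t)/t$ for $t>0$ and $\bar\Phi(t)\ge\varphi(t)/(2t)$ for $t\ge1$. The second implies

$$\bar\Phi(\tau+h)\ge e^{-4h\tau}\bar\Phi(\tau)\qquad(0\le h\le1\le\tau).\tag{4}$$

### A.1 Proof of Lemma 2.2

(i) Let $u$ be the unit vector along the longer of $x$ and $x^\star$. Write $x-x^\star=pu+qv$, where $v\perp u$ is a unit vector and $pq\ge0$. Consider the event on which:

- $\langle w,u\rangle\ge\tau$ and $\langle w,v\rangle\ge1$;
- the other $d-2$ coordinates of $w$ have squared norm at least $(d-2)/2$;
- $|y-b|\le2\sqrt b$.

By the Paley–Zygmund and Chebyshev inequalities, it has probability at least $\bar\Phi(\tau)\bar\Phi(1)\cdot\frac1{12}\cdot\frac34\ge\bar\Phi(\tau)/200$.

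On this event, $\max(a,b)\ge e^{m\tau}\ge e^6$ and $|\log(a/b)|\ge|p|+|q|\ge1$. Hence

$$|a-y|\ge(1-e^{-1})\max(a,b)-2\sqrt b\ge e^{m\tau}/2.$$

Also $\|w\|^2\ge(\tau^2+d)/2$, so $\|g(x)\|\ge Q(\tau)/3$. Apply this with $\tau+h$ in place of $\tau$, where $h=\log(3K)/m\le1$. Since $Q(\tau+h)\ge3KQ(\tau)$, the claim follows from (4).

(ii) We have $\|g(x)\|\le(a+y)\|w\|$. The function $\min\{1,\cdot\}$ is subadditive and concave. We may therefore treat the two terms separately, and replace $y$ by $b$ using Jensen's inequality.

For each term, condition on the coordinate $Z$ of $w$ along $x$, respectively $x^\star$. The exponential factor is at most $e^{m|Z|}$, and $\mathbb E[\|w\|\mid Z]\le\sqrt{Z^2+d}$. By Jensen's inequality again, the expectation in (ii) is at most

$$2\,\mathbb E\min\Big\{1,\frac{Q(|Z|)}{Q(\tau)}\Big\}\le4\,\mathbb E\min\{1,e^{m(Z-\tau)}\}=4\bar\Phi(\tau)+4e^{m^2/2-m\tau}\bar\Phi(m-\tau).$$

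The last term is at most $4\varphi(\tau)/(m-\tau)\le8\tau\bar\Phi(\tau)/(m-\tau)$, which proves (ii).

(iii) Let $g_i'$ be further independent copies, and put $q=\mathbb P(\|g(x)\|\ge4s)$. The vector $g_i'$ lies on a uniformly distributed line independent of $g_i$. The squared cosine between this line and $g_i$ has mean $1/d\le1/2$, so it is at most $3/4$ with probability at least $1/3$. In that case $\|g_i-g_i'\|\ge\|g_i\|/2$. Therefore

$$\mathbb P\big(\max_i\|g_i-g_i'\|\ge2s\big)\ge1-e^{-Bq/3}\ge\tfrac14\min\{1,Bq\}.$$

Lévy's inequality states that $\mathbb P(\max_i\|Y_i\|\ge t)\le2\mathbb P(\|\sum_iY_i\|\ge t)$ for independent symmetric vectors $Y_i$ (Ledoux and Talagrand, 1991, Proposition 2.3). With the triangle inequality, it bounds the left side by $4\mathbb P(\|\sum_ig_i\|\ge s)$. ∎

### A.2 Proof of Proposition 2.3

By scaling, assume $\|z\|=1$ and $\lambda>0$. Orthogonal projection onto a subspace containing $x,x^\star,z$ preserves the model and cannot increase $\|z-\lambda g(x)\|$. We may thus assume $d\in\{2,3\}$.

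Write $w=t\omega$ with $t=\|w\|$. Let $\sigma$ be the sine of the angle between $\omega$ and $z$. It is independent of $t$, and $\mathbb E\sigma^{-s}<\infty$ for all $s<1$. Put $U=\lambda\|g(x)\|$. Since $g(x)$ is parallel to $\omega$,

$$\|z-\lambda g(x)\|\ge N(U),\qquad\text{where } N(u)=\max\{\sigma,|1-u|\}.$$

Fix $\alpha<\alpha_1<\alpha_2<1/2$ with $\nu:=1-2\alpha_2\le1/8$. All constants below depend only on these choices. We distinguish three ranges of $\lambda$.

**Intermediate steps.** Let $\lambda=1/Q(\tau)$ with $1\le\tau\le\alpha_1m$, and put $\theta=\tau/m<1/2$. Then $\lambda^\theta\le e^{-\tau^2}$. We first show that, as $\tau\to\infty$ and uniformly in the other parameters,

$$\mathbb E N(U)^{-\nu}-1\le o(\bar\Phi(\tau)).\tag{5}$$

We will use the bound $\mathbb E[e^{\langle w,v\rangle}(1+t)^2]\le C(1+\|v\|)^2e^{\|v\|^2/2}$, obtained by shifting $w$ by $v$.

*Removing the Poisson noise.* Let $U_0=\lambda t|a-b|$. The function $N^{-\nu}$ takes values in $[0,\sigma^{-\nu}]$ and is $\sigma^{-\nu-1}$-Lipschitz. Hence

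$$|N(U)^{-\nu}-N(U_0)^{-\nu}|\le\sigma^{-\nu-\theta}(\lambda t|y-b|)^\theta.$$

Apply Hölder's inequality with exponents $3/2$ and $3$. We have $\frac32(\nu+\theta)\le\frac{15}{16}$ and $\mathbb E[|y-b|^{3\theta}\mid w]\le b^{3\theta/2}$. The expectation of the right side is thus at most

$$Ce^{-\tau^2}\big(\mathbb E[b^{3\theta/2}(1+t)^2]\big)^{1/3}\le C\tau e^{-5\tau^2/8}=o(\bar\Phi(\tau)).$$

It remains to prove (5) with $U_0$ in place of $U$.

*Splitting the rays.* Let $\psi(u)=|1-u|^{-\nu}-1$, so that $N(u)^{-\nu}-1\le\psi(u)$. Let $S$ and $\rho=-S'$ be the tail function and density of $\|w\|$. Choose $\eta>0$ with $(1-\eta)\alpha_2>\alpha_1$, and set

$$t_*^2=(1-\eta)\alpha_2m\tau.$$

Since $m\ge\tau/\alpha_1$, we have $t_*^2\ge(1+c)\tau^2$ for some $c>0$. So $S(t_*)=o(\bar\Phi(\tau))$. The event $\{t>t_*\}$ contributes at most $S(t_*)\,\mathbb E\sigma^{-\nu}$ to (5), which is negligible.

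For fixed $\omega$, let $p>q$ be the two numbers $\langle\omega,x\rangle$ and $\langle\omega,x^\star\rangle$, which are almost surely distinct. Along this ray,

$$U_0(t)=\lambda te^{pt}\big(1-e^{-(p-q)t}\big).$$

*Rays with $p<t_*/\alpha_2$.* For $t\le t_*$ and large $\tau$, we have $U_0\le t_*e^{-\eta m\tau}\le e^{-\eta\tau^2}\le1/2$. Therefore $\psi(U_0)\le2U_0\le2e^{-\eta\tau^2/2}U_0^\theta$. Moreover,

$$\mathbb EU_0^\theta\le e^{-\tau^2}\,\mathbb E[(a^\theta+b^\theta)(1+t)^2]\le C\tau^2e^{-\tau^2/2}.$$

These rays contribute $o(\bar\Phi(\tau))$.

*Rays with $p\ge t_*/\alpha_2$.* Define the weighted average

$$W(u)=\alpha_2u^{\alpha_2}\int_u^\infty\psi(v)v^{-1-\alpha_2}dv.$$

It is locally absolutely continuous and satisfies $uW'=\alpha_2(W-\psi)$ for $u\ne1$.

The function $\psi\ge-1$ is nonnegative on $(0,2]$ and nonpositive beyond. Its integral against $v^{-1-\alpha_2}$ vanishes by Lemma 2.1. Hence $-1\le W\le0$. We also have $W\le\psi$: on $(0,1)$ because $\psi\ge0$, and on $(1,\infty)$ because $\psi$ decreases.

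Since $\rho(t)\propto t^{d-1}e^{-t^2/2}$ with $d\ge2$, we have $\rho(t)\le tS(t)$. Since $(\log U_0)'\ge p$, it follows that $\rho\le\alpha_2S\,(\log U_0)'$ on $(0,t_*]$. Consequently,

$$\frac{d}{dt}\big[S\,W(U_0)\big]=-\rho W(U_0)+\alpha_2S\,(\log U_0)'\,\big(W(U_0)-\psi(U_0)\big)\le-\rho\,\psi(U_0).$$

Integrating and using $-1\le W\le0$ gives $\int_0^{t_*}\rho\,\psi(U_0)\,dt\le S(t_*)$. This proves (5).

*Halving the exponent.* We have the identity

$$2(N^{-\nu/2}-1)=(N^{-\nu}-1)-(N^{-\nu/2}-1)^2.$$

At $U$, the last square has expectation at least $(1-2^{-\nu/2})^2\,\mathbb P(U\ge3)\ge c\,\bar\Phi(\tau)$ for large $\tau$, by Lemma 2.2(i). By (5), there is $\tau_0\ge1$ such that $\mathbb EN(U)^{-\nu/2}\le1$ whenever $\tau_0\le\tau\le\alpha_1m$. Jensen's inequality extends this to every exponent $\beta\in(0,\nu/2]$.

Now set $q_0=\bar\Phi(\tau_0)/(200e)$. Fix $\beta\in(0,\nu/2]$ so small that

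$$\mathbb E\sigma^{-\beta}\le1+q_0/2\quad\text{for }d=2,3,\qquad\text{and}\qquad(1-2\beta)\alpha_1^2>\alpha^2.$$

**Large steps.** Let $\lambda\ge1/Q(\tau_0)$ and $K=1+2^{1/\beta}$. For large $m$, Lemma 2.2(i) gives $\mathbb P(U\ge K)\ge q_0$. We always have $N(U)^{-\beta}\le\sigma^{-\beta}$. On $\{U\ge K\}$ we have $N(U)^{-\beta}\le1/2\le\sigma^{-\beta}-1/2$. Thus $\mathbb EN(U)^{-\beta}\le1$.

**Small steps.** Let $\lambda\le1/Q(\alpha_1m)$. Treating $U\le1/2$ and $U>1/2$ separately gives $N(U)^{-\beta}-1\le2\sigma^{-\beta}\min\{1,U\}$. Hölder's inequality and Lemma 2.2(ii) yield, for large $m$,

$$\mathbb EN(U)^{-\beta}-1\le2(\mathbb E\sigma^{-1/2})^{2\beta}\big(16\bar\Phi(\alpha_1m)\big)^{1-2\beta}\le e^{-\alpha^2m^2/2}.$$

The three ranges cover all $\lambda>0$. ∎

## Appendix B. Proofs of the Convergence Results

### B.1 Proof of Theorem 3.1

**Lower bound.** If all steps vanish almost surely, there is nothing to prove. Otherwise, let $i$ be the first index with $\mathbb P(\lambda_i>0)>0$. Since $y$ is unbounded, so is $g(x_0)$. By Lemma 2.2(iii), $x_{i+1}$ has unbounded support.

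Fix $M\ge6+\|x^\star\|$. Suppose that $\mathbb P(\|x_j\|\ge M,\ \lambda_j>0)=0$ for all $j$. Then, with positive probability, the iterates freeze at distance at least $1$ from $x^\star$, and the claim follows. Otherwise, there are $j$ and $L$ for which

$$E=\{M\le\|x_j\|\le L,\ \lambda_j\ge1/L\}\in\mathcal F_{j-1}$$

has positive probability.

Apply Corollary 2.4 with $\alpha=1/4$ and $r_k=16\sqrt{\log(Bk)}$. Choose $K$ with $eK^{-\beta}\le1/2$. For large $k$, on the event $\{D_{j+1}\ge Kr_k\}$, we have $D_k>r_k$ with conditional probability at least $1/2$.

On $E$, the inequality $D_{j+1}\ge Kr_k$ holds as soon as the sum of the $B$ gradients has norm at least $Cr_k$, where $C$ does not depend on $k$. Set $\tau_k=\log(4Cr_k)/M$, so that $Q(\tau_k)\ge4Cr_k$ at the point $x_j$. Lemma 2.2(i) and (iii) give

$$\mathbb P(D_k>r_k)\ge\frac{\mathbb P(E)}{6400}\,3^{-\tau_k}\bar\Phi(\tau_k)=\exp\Big(-(1+o(1))\frac{(\log\log k)^2}{8M^2}\Big).$$

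Since $M$ can be arbitrarily large, (i) follows.

**Upper bound.** Here constants may depend on $d,x^\star,x_0,p,\delta$. Let $c_k=(k+1)^{-1/2-\delta}$ and $\varrho=p/(p-2)$. Write $\|\cdot\|_n$ for the $L^n$ norm, with $n\ge2$ an integer.

The identity $\mathsf E_by^n=b\,\mathsf E_b(y+1)^{n-1}$ gives $\mathsf E_by^n\le(b+n)^n$ by induction. By Cauchy–Schwarz, $\|g(x)\|_n\le\exp(Cn+n\|x\|^2)$. Since $nr^2-r^p\le n^\varrho$ for all $r\ge0$,

$$\|\Delta_k\|_n\le c_k\Gamma_n,\qquad\Gamma_n=\exp(Cn^\varrho).$$

Strong convexity gives

$$D_{j+1}^2\le(1-2\lambda_j)D_j^2+Y_j+\|\Delta_j\|^2,\qquad Y_j=2\langle x_j-x^\star,\Delta_j-\mathbb E_{j-1}\Delta_j\rangle.$$

Let $A=\max_{j\le k}\|D_j\|_{2n}<\infty$. For $j\le k$, the martingale differences $Y_j$ satisfy $\|Y_j\|_n\le4Ac_j\Gamma_{2n}$. The inequality of Burkholder (1988), followed by Minkowski's, gives $\|\sum_jY_j\|_n\le(n-1)(\sum_j\|Y_j\|_n^2)^{1/2}$. As $\sum_jc_j^2<\infty$,

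$$A^2\le D_0^2+CnA\Gamma_{2n}+C\Gamma_{2n}^2.$$

Hence $\sup_k\mathbb ED_k^{2n}\le\exp(Cn^{\varrho+1})$. Apply Markov's inequality with $n=\lfloor(C^{-1}\log r)^{1/\varrho}\rfloor$, and then Cauchy–Schwarz. For large $r$, this gives

$$H(r):=\sup_k\mathbb E\big[D_k^2\mathbf 1_{\|x_k\|>r}\big]\le\exp\big(-c(\log r)^{2-2/p}\big).$$

The bounded sequence $v_j=\mathbb ED_j^2$ satisfies

$$v_{j+1}-H(r)\le\big(1-2c_je^{-r^p}\big)\big(v_j-H(r)\big)+Cc_j^2.$$

Choose $r^p=\frac{1-2\delta}4\log k$ and iterate over $k/2\le j<k$. We obtain

$$v_k\le H(r)+C\exp\big(-ck^{(1-2\delta)/4}\big)+Ck^{-2\delta}\le\exp\big(-c'(\log\log k)^{2-2/p}\big).$$

This proves (ii), since $2/p<\varepsilon$. ∎

### B.2 Proof of Theorem 3.2

**Part (i).** Choose $\alpha<1/2$ with $\alpha^2/2>s$. Apply Corollary 2.4 with $j=0$, $r=\varepsilon R$ and $M=R$.

**Upper bound in (ii).** Fix a rule, let $\pi$ be its success probability, and put $n=\lfloor e^{sR^2}/B\rfloor$. Corollary 2.4 with $\alpha=1/4$ and $r=8R$ provides a universal constant $K>10$ with the following property. From distance at least $(K-2)R$, the probability of reaching the target within $n$ further iterations is at most $1/2$.

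Choose $\gamma<1$ with $\gamma^2/2>s$. We claim that, for some $A=A(s)$, all large $R$, and whenever $D_k\ge1$,

$$\mathbb E_{k-1}\min\{1,\|\Delta_k\|/R\}\le A\,\mathbb P_{k-1}(\|\Delta_k\|\ge KR)+AB\,\bar\Phi(\gamma R).$$

To see this, let $\lambda'=\lambda_k/(BR)$ and $U=\lambda'\|g(x_k)\|$. Put $h=\mathbb E_{k-1}\min\{1,U\}$ and $q=\mathbb P_{k-1}(U\ge4K)$. Lemma 2.2(i) and (ii) give three cases.

- If $\lambda'=1/Q(\tau)$ with $1\le\tau\le\gamma m$, then $h\le Cq$.
- If $\lambda'$ is larger, then $q\ge c$, so again $h\le Cq$.
- If $\lambda'$ is smaller, then $h\le C\bar\Phi(\gamma m)\le C\bar\Phi(\gamma R)$.

The left side of the claim is at most $\min\{1,Bh\}$, so Lemma 2.2(iii) proves it.

Let $J$ be the first $k$ with $\sum_{i\le k}\|\Delta_i\|\ge R/2$. For $k\le J$ we have $R/2<D_k<3R/2$, so success requires $J<n$. Among the indices $k\le J$, a jump of size $KR$ can occur only at $k=J$. Summing the claim over $k\le\min\{J,n-1\}$ gives

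$$\frac\pi2\le\frac12\,\mathbb P(J<n)\le A\,\mathbb P(J<n,\ \|\Delta_J\|\ge KR)+o(1).$$

After such a jump, the rule fails with conditional probability at least $1/2$. Hence $\pi/2\le2A(1-\pi)+o(1)$, that is, $\pi\le\frac{4A}{4A+1}+o(1)$.

**Part (iii).** Take $B=1$ and $\lambda=e^{-\gamma R^2}$ with $1<\gamma<\min\{2,s+1/2\}$. Let $n=\lceil Re^{(\gamma-1/2)R^2}\rceil$, which is within the budget for large $R$. Let $(\bar x_k)$ be gradient descent on $f$ from $0$ with the same step. For $0\le r\le R$,

$$(R-r)e^{R^2/2}\le Re^{R^2/2}-re^{r^2/2}\le(R-r)(1+R^2)e^{R^2/2}.\tag{6}$$

Thus $\bar x_k$ stays on the segment $[0,x^\star]$, and $\|\bar x_n-x^\star\|\le Re^{-R}\le1$. For large $R$, the map $x\mapsto x-\lambda\nabla f(x)$ is nonexpansive on the ball of radius $R+1$.

As in Fatkhullin et al. (2025, inequality (3)), we use the following bound, valid for $1<\gamma\le2$ (the middle term is zero if $v=0$):

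$$\|v+h\|^\gamma\le\|v\|^\gamma+\gamma\|v\|^{\gamma-2}\langle v,h\rangle+2\|h\|^\gamma.$$

Apply it to $x_k-\bar x_k$, with $h$ the centered noise, and stop when $\|x_k-\bar x_k\|\ge1$. This gives

$$\mathbb P\Big(\max_{k\le n}\|x_k-\bar x_k\|\ge1\Big)\le2n\lambda^\gamma\sup_{\|x\|\le R+1}\mathbb E\|g(x)-\nabla f(x)\|^\gamma.$$

Since $\mathsf E_by^\gamma\le(b+1)^\gamma$, a Gaussian shift bounds the supremum by $e^{\gamma^2R^2/2+o(R^2)}$. The right side is therefore at most $e^{-(\gamma-1)^2R^2/2+o(R^2)}$. So $D_n\le2$ with probability tending to one.

**Lower bound in (ii).** Take $B=1$ and $\lambda=e^{-\gamma R^2}$, now with $1/2<\gamma<1$ and $\gamma^2/2<s$. Assume $x^\star=Re_1$ and rescale by $X=x/R$. At the point $X$, define

$$\tau=\frac{\gamma R^2}{m},\qquad\theta=\frac\tau m=\frac{\gamma}{\max\{1,\|X\|\}^2},\qquad\iota(X)=\frac\tau R\times\begin{cases}e_1,&\|X\|<1,\\-X/\|X\|,&\|X\|>1.\end{cases}$$

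Neither $\theta$ nor $\iota(X)$ depends on $R$. We first identify the limiting jumps.

**Lemma B.1.** *Let $\mathcal K$ be a compact set disjoint from the unit sphere. Let $F$ be bounded, uniformly continuous, and Lipschitz near $\mathcal K$. Then, uniformly on $\mathcal K$ as $R\to\infty$,*

$$\frac{\mathbb E F\big(X-\lambda g(RX)/R\big)-F(X)}{\bar\Phi(\tau)}\longrightarrow\int_0^\infty\big[F(X+v\iota(X))-F(X)\big]\,\theta v^{-1-\theta}dv.$$

*Proof.* Let $u$ be the unit vector along the longer of $x,x^\star$, and let $\tilde x$ be the shorter one. Uniformly on $\mathcal K$, we have $\|\tilde x\|\le(1-c)m$ and $c\le\theta\le\gamma$ for some $c>0$.

Put $V=\lambda e^{m\langle w,u\rangle}=e^{m(\langle w,u\rangle-\tau)}$. Its density divided by $\bar\Phi(\tau)$ equals

$$\frac{\varphi(\tau)}{\tau\bar\Phi(\tau)}\,e^{-(\log v)^2/(2m^2)}\,\theta v^{-1-\theta}.$$

This is at most $2\theta v^{-1-\theta}$, and it converges to $\theta v^{-1-\theta}$.

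Fix $v_0\in(0,1)$ and condition on $V=v\in[v_0,1/v_0]$. Then $w-\tau u$ is bounded in probability. Hence $\lambda e^{\langle w,\tilde x\rangle}\to0$ in probability. Also $\lambda(y-b)\to0$ in probability, because its variance given $w$ is $\lambda^2b$. Therefore $-\lambda g(RX)/R\to v\iota(X)$ in probability, uniformly in $v$ and $X$. This gives the stated limit on the range $[v_0,1/v_0]$.

The range $V>1/v_0$ contributes at most $Cv_0^\theta$ to the ratio. On $\{V<v_0\}$, use $|F(X+h)-F(X)|\le C\min\{1,\|h\|\}$ and separate the two exponentials as in Lemma 2.2(ii).

Since $\mathbb E[\|w\|\mid V]\le CR(1+|\log V|)$, the longer vector contributes at most $C\int_0^{v_0}(1+|\log v|)v^{-\theta}dv$ to the ratio. The shorter one contributes to the numerator at most

$$C\lambda^\theta\,\mathbb E\big[e^{\theta\langle w,\tilde x\rangle}\|w\|^\theta\big]\le CR\,e^{-\tau^2+(1-c)^2\tau^2/2}=o(\bar\Phi(\tau)).$$

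The omitted parts of the limiting integral also vanish uniformly as $v_0\to0$. Let $R\to\infty$ and then $v_0\to0$. ∎

*A one-dimensional barrier.* Choose $\varepsilon_0\in(0,1/4)$ with $\theta_0:=\gamma/(1+2\varepsilon_0)^2>1/2$, and choose $0<\nu<2\theta_0-1$. Put $z_0=2^{-1/\nu}\varepsilon_0$ and $\eta=z_0^2/54$. Define

$$G(z)=\begin{cases}\min\{1,|z/\varepsilon_0|^\nu\},&z\ge0,\\ \min\{1,\ |z/\varepsilon_0|^\nu,\ 1-\eta(\tfrac32-|z|)\},&z<0.\end{cases}$$

Then $G<1$ exactly on $(-\frac32,\varepsilon_0)$, and $G(-1)=1-\eta/2$. We claim that, uniformly for $z\in[-\frac32,\varepsilon_0]\setminus\{0\}$ and $\theta\in[\theta_0,\gamma]$,

$$\int_0^\infty\big[G(z-v\operatorname{sgn}z)-G(z)\big]v^{-1-\theta}dv\le-c<0.\tag{7}$$

Suppose first that $G(z)=|z/\varepsilon_0|^\nu$. The integral is then at most

$$\varepsilon_0^{-\nu}|z|^{\nu-\theta}\int_0^\infty(|1-v|^\nu-1)v^{-1-\theta}dv.$$

As a function of $\nu$, the last integral is strictly convex. It vanishes at $0$ and, by Lemma 2.1, at $2\theta-1$. It is therefore negative. It is also continuous in $\theta$, and $\nu<\theta$, so (7) follows.

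In the remaining case, $z\le-z_0$ and $G(z)\ge1-\frac32\eta\ge\frac34$. The bracket in (7) is nonpositive for $v\le|z|$, at most $-1/4$ for $|z|-z_0\le v\le|z|$, and at most $\frac32\eta$ for $v>|z|$. The integral is thus at most $-z_0/9+3\eta/z_0=-z_0/18$. This proves (7).

*The barrier in dimension $d$.* Write $X=(1+z)e_1+X_\perp$ with $X_\perp\perp e_1$, and let $\varepsilon_1=\min\{\varepsilon/4,\varepsilon_0\}$. Set

$$F(X)=\min\Big\{1,\ G(z)+\frac{\|X_\perp\|}{\varepsilon_1}\Big\},\qquad\mathcal K=\Big\{-\tfrac32\le z\le\varepsilon_0,\ \ |z|\ge\tfrac\varepsilon2,\ \ \|X_\perp\|\le\varepsilon_1\Big\}.$$

On $\mathcal K$, we have $\|X\|<1$ if $z<0$, and $1<\|X\|\le1+2\varepsilon_0$ if $z>0$. So Lemma B.1 applies, and $\theta\in[\theta_0,\gamma]$.

Let $X\in\mathcal K$ with $F(X)<1$. The jump $v\iota(X)$ replaces $z$ by $z'=z-c_Xv\operatorname{sgn}z$, with $c_X$ bounded away from zero. It can increase $\|X_\perp\|$ only if $z>0$ and the jump passes $-X$. In that case $z'<-2$ and $G(z')=1$. In all cases,

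$$F(X+v\iota(X))-F(X)\le G(z')-G(z).$$

Let $T$ be the exit time of $X_k=x_k/R$ from $\mathcal K\cap\{F<1\}$. Since $\tau\le\gamma R$, Lemma B.1 and (7) give, for large $R$ and $k<T$,

$$\mathbb E_{k-1}F(X_{k+1})\le F(X_k)-c\,\bar\Phi(\gamma R).$$

By optional stopping,

$$\mathbb ET\le\frac1{c\,\bar\Phi(\gamma R)}=o(e^{sR^2}),\qquad\mathbb P(F(X_T)=1)\le F(0)=1-\eta/2.$$

If $F(X_T)<1$, then $|z|<\varepsilon/2$ and $\|X_\perp\|<\varepsilon/4$ at time $T$, so $D_T\le\varepsilon R$. Hence $\liminf P_R(s,\varepsilon)\ge\eta/2$, and $\eta$ does not depend on $\varepsilon$. ∎

### B.3 Proof of Theorem 3.3

**The weight $\kappa$ is bounded.** By Jensen's inequality and $\log v\le v-1$,

$$0\le\mathsf E_a\ell\le\mathsf E_a\frac{1+a}{1+y}-1=(1+a)\frac{1-e^{-a}}a-1\le\min\{a,1/a\}.\tag{8}$$

The function $a\mapsto\mathsf E_a\ell_-$ is positive and continuous. It is at least $ca$ near zero, from the term $y=1$. It is at least $c/\sqrt a$ near infinity, by the central limit theorem. Since $\kappa-1=\mathsf E_a\ell/\mathsf E_a\ell_-$, we get $1\le\kappa\le\bar\kappa$ for a universal constant $\bar\kappa$.

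**Drift.** Fix $a$ and let $\chi(b)=\mathsf E_bh(a,y)$. By construction, $\chi(a)=0$. As a function of $\ell$, $h$ has slope at least one, so

$$\chi'(b)=\mathsf E_b[h(a,y+1)-h(a,y)]\le-\mathsf E_b\frac1{y+2}\le-\frac1{b+2}.$$

It follows that $\chi(b)\log\frac ab\ge\log\frac{a+2}{b+2}\,\log\frac ab$. The derivative of $t\mapsto\log(2+e^t)$ is at least $\frac13\mathbf 1_{t\ge0}$. With $x_u=x^\star+u(x-x^\star)$, the symmetry $w\mapsto-w$ gives

$$\mathbb E\big[h\,\langle w,x-x^\star\rangle\big]\ge\frac13\int_0^1\mathbb E\big[\langle w,x-x^\star\rangle^2\mathbf 1_{\langle w,x_u\rangle\ge0}\big]du\ge\frac16\|x-x^\star\|^2.$$

**Second moment.** We have $|\ell|\le|\log\frac ab|+|\log\frac{1+b}{1+y}|$. The inequality $\log^2v\le v+1/v-2$ and (8) give $\mathsf E_b\log^2\frac{1+b}{1+y}\le1$. Hence

$$\mathbb E[h^2\|w\|^2]\le2\bar\kappa^2\big((d+2)\|x-x^\star\|^2+d\big)\le4\bar\kappa^2d\,(1+\|x-x^\star\|^2).$$

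**Recursion.** Take $k_0=288\bar\kappa^2d$. The update is $x_{k+1}=x_k-\frac{12}{k+k_0}h(a_k,y_k)w_k$. The two estimates above give

$$\mathbb ED_{k+1}^2\le\Big(1-\frac2{k+k_0}\Big)\mathbb ED_k^2+\frac{2k_0}{(k+k_0)^2}.$$

The theorem follows by induction, using $(n-1)/n^2\le1/(n+1)$ with $n=k+k_0$. ∎
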